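# How late can an acknowledgment be? Timing capacity and stabilization with delayed feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor can stabilize an unstable plant through the timing of empty packets ("phone calls") that cross a first-in-first-out queue with i.i.d. delays. The known data-rate theorem for this channel assumes instantaneous acknowledgments. We let the acknowledgments arrive $\delta$ seconds late, as they do when they travel through a plant with input delay $\delta$.

For every delay law with finite mean and finite differential entropy, we give a necessary and sufficient condition for the capacity to equal a single-letter expression: the capacity of the telephone channel with waiting times in $(0,\delta)$ forbidden. For smooth densities that rise from zero and have a bounded logarithmic derivative in the tail, we deduce a phase transition. Nothing is lost up to a critical latency $\gamma>0$, every larger latency lowers the capacity, and the single-letter expression remains exact on an interval extending beyond $\gamma$.

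The critical latency is the width of the gap that the optimal waiting-time law leaves next to zero. We prove this for every delay law for which the gap is positive. When there is no gap, we show that any latency causes a loss, under conditions on the density at the minimum delay. The same results hold for the largest growth rate of an undisturbed scalar plant that can be estimated or stabilized in probability.

**Index terms:** Timing channel, delayed feedback, queues, control with communication constraints.

## I. Introduction

Data-rate theorems compare the growth rate of a plant with the capacity of the link in its feedback loop [7]–[9]. Khojasteh, Franceschetti and Ranade [1] gave such a theorem for a link that carries no payload, the telephone signaling channel of Anantharam and Verdú [2]. After each call is received, the sensor waits for a time $W$ and calls again, and the new call is connected after a random delay $S$. The capacity is

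$$C_F=\sup_{W\ge0}\frac{I(W;W+S)}{\mathbb E(W+S)}.$$

In [1], a scalar plant with growth rate $a$ is shown to require $a\le C_F$ when the waiting times are i.i.d., and to be stabilizable for $a<C_F$ when $S$ is exponential.

This model requires the sensor to learn of each reception at the instant it occurs. In [1] the controller supplies that knowledge by marking its control input. Any lag in the actuator or in the return path makes the acknowledgment late. A sensor that has not yet heard from the receiver must then either wait or call without knowing whether the line is free.

For exponential delays this does not matter, because $C_F$ is achievable with no feedback at all [2]. For other laws, little is known once the feedback is imperfect. Aptel and Tchamkerten [3] and Sahasranand and Tchamkerten [4] studied transmitters that are told when service starts, and obtained strict inequalities for bounded delays. To our knowledge, no capacity strictly below $C_F$ has been determined for a first-in-first-out queue with imperfect feedback.

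We study the capacity $C(\delta)$ with acknowledgment latency $\delta$, for delays with finite mean and finite differential entropy. One strategy is always available. The sensor can realize $W=0$ by queuing a call in advance, and any $W\ge\delta$ by waiting for the acknowledgment. Let $C_w(\delta)$ be the best rate obtained in this way. We prove three results.

1. $C(\delta)=C_w(\delta)$ if and only if one explicit family of integrals is nonnegative (Theorem 1).
2. Suppose the delay density is smooth, rises from zero, and has a bounded logarithmic derivative in the tail. Then the optimal law of $W$ has an isolated atom at zero, followed by a gap of width $\gamma>0$. The capacity equals $C_F$ exactly when $\delta\le\gamma$, and $C(\delta)=C_w(\delta)$ on a strictly larger interval (Theorem 2).
3. The gap $\gamma$ is the critical latency for every law with $\gamma>0$. It is also the critical latency when $\gamma=0$, under conditions on the density at the minimum delay (Theorem 3).

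These results carry over to the estimation and stabilization of an undisturbed scalar plant (Theorem 4). Table I places them among earlier work.

**Table I. The first-in-first-out timing channel under different kinds of feedback.**

| Work | Feedback | Delay law | Result |
|---|---|---|---|
| [2] | instantaneous | general | capacity $C_F$ |
| [2] | none | exponential | capacity $C_F$ |
| [1] | instantaneous | exponential | stabilization threshold $C_F$ |
| [3], [4] | start of service | classes with bounded support | capacity below $C_F$ |
| This paper | delayed | as in Theorems 1–3 | critical latency; exact capacity on a range beyond it (Theorem 2) |

Section II describes the model and Section III states the results. Sections IV and V treat estimation and stabilization. Section VI discusses related work, Section VII gives examples, and Section VIII concludes. The main proofs are in the Appendix.

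### A. Notation

Logarithms are natural. We write $h$ for differential entropy, $I$ for mutual information and $D(\cdot\|\cdot)$ for relative entropy. Densities on $(0,\infty)$ are extended by zero. We put $f_w(x)=f(x-w)$, $e_\lambda(x)=\lambda e^{-\lambda x}$ for $x>0$, and $Y^n=(Y_1,\dots,Y_n)$.

## II. System and channel model

### A. The channel

Calls are placed at times $0\le A_1\le A_2\le\dots\le\infty$. The line connects one call at a time, and a call that finds it busy waits its turn. With $T_0=0$, the reception times are

$$T_i=\max\{A_i,T_{i-1}\}+S_i .$$

The delays $S_i=s_0+Z_i$ are i.i.d., where $s_0\ge0$ is the minimum delay. Throughout the paper we assume that:

- $Z$ has a density $f$ on $(0,\infty)$, and $\Pr(Z<\epsilon)>0$ for every $\epsilon>0$;
- $\bar s=\mathbb E S$ and $h(Z)$ are finite.

The waiting time and the channel output are

$$W_i=(A_i-T_{i-1})^+,\qquad Y_i=W_i+Z_i=T_i-T_{i-1}-s_0 .$$

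For every $\lambda>0$, direct computation gives a constant $b_\lambda>0$ such that

$$D(f_w\|e_\lambda)\le\lambda(w+\bar s)+b_\lambda\qquad\text{for all } w\ge0. \tag{1}$$

### B. The sensor

**Definition 1.** A *$\delta$-policy* chooses the call times as measurable functions of the reception history. For every $i$ and $t$, whether $A_i\le t$ must be determined by the receptions in $[0,t-\delta]$.

Since $T_i>A_i$, the time $A_i$ is a function of $T_1,\dots,T_{i-1}$. For $\delta=0$ we recover the channel of [1]. We do not assume that the waiting times are independent.

### C. Capacity of the channel

**Definition 2.** An $(n,M,T,\epsilon)$-code consists of $M$ $\delta$-policies, one for each equiprobable message, and a decoder based on $Y^n$. Its error probability is at most $\epsilon$, and $\mathbb E T_n\le T$. The capacity $C(\delta)$ is the supremum of the rates $R$ for which there are codes with $T\to\infty$, $\epsilon\to0$ and $(\ln M)/T\ge R$.

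The function $C(\delta)$ is nonincreasing. Let $\mathcal W_\delta=\{0\}\cup[\delta,\infty)$, and define

$$C_w(\delta)=\sup\left\{\frac{I(W;W+Z)}{\mathbb E W+\bar s}:\ W\in\mathcal W_\delta,\ \mathbb E W<\infty\right\}, \tag{2}$$

where $W$ is independent of $Z$. In particular, $C_w(0)=C_F$.

### D. The controller

The plant is

$$\dot X(t)=aX(t)+bU(t-\delta),\qquad a>0,\ b\ne0 . \tag{3}$$

The initial state $X(0)$ has a density with bounded support and is independent of the delays. The input is right-continuous, locally bounded, and zero for $t<0$. Its value $U(t)$ is a function of the receptions in $[0,t]$.

The sensor measures the state and its right derivative, and has no other source of acknowledgments. The plant is *stabilizable* if some causal sensor and controller achieve $X(t)\to0$ in probability.

In the *estimation problem* there is no input, and the sensor selects a $\delta$-policy as a function of $X(0)$. From the receptions in $[0,t]$, the receiver must form an estimate $\hat X_t$ with

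$$e^{at}\,|X(0)-\hat X_t|\to0\quad\text{in probability.} \tag{4}$$

Let $a^*(\delta)$ be the supremum of the values of $a$ for which this is possible.

## III. Main results

We first record the optimality conditions for (2).

**Lemma 1.** *Fix $\delta\ge0$ and put $c=C_w(\delta)$. Then $0<c<\infty$, and the supremum in (2) is attained by a unique law $P_\delta$, which is not a point mass. Define*

$$q_\delta=P_\delta*f,\qquad K_\delta(w)=c\,(w+\bar s)-D(f_w\|q_\delta)\in[-\infty,\infty).$$

1. *Every $W'\in\mathcal W_\delta$ with law $P'$ and finite mean satisfies*
$$D(P'*f\,\|\,q_\delta)\le c\,(\mathbb E W'+\bar s)-I(W';W'+Z). \tag{5}$$
2. *$K_\delta\ge0$ on $\mathcal W_\delta$, and $K_\delta=0$ holds $P_\delta$-almost everywhere.*
3. *Zero belongs to the support of $P_\delta$. If $\delta>0$, then $P_\delta(\{0\})>0$ and $K_\delta(0)=0$.*

Thus $K_\delta(w)$ measures the loss from using the waiting time $w$. It can be negative only in the forbidden interval $(0,\delta)$. We write $P,q,K$ for $P_0,q_0,K_0$, and define the *gap*

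$$\gamma=\sup\{\delta\ge0:\ P((0,\delta))=0\}<\infty .$$

### A. When waiting for the acknowledgment is optimal

**Theorem 1.** *We have $C(0)=C_F$. For every $\delta>0$ we have $C(\delta)\ge C_w(\delta)$, with equality if and only if*

$$\Phi_\delta(s):=\int_0^\delta K_\delta(w)\,f(s-w)\,dw\ \ge\ 0\qquad\text{for all } s>0. \tag{6}$$

The converse covers all $\delta$-policies, including those that call before an acknowledgment arrives.

### B. The phase transition

**Condition (H).** The density $f$ is continuous on $[0,\infty)$ with $f(0)=0$, and is positive and $C^1$ on $(0,\infty)$. For some $\epsilon_0,M>0$, we have $f'>0$ on $(0,\epsilon_0]$ and $|f'|\le Mf$ on $[\epsilon_0,\infty)$.

Condition (H) holds for gamma laws with shape greater than one, for lognormal and inverse Gaussian laws, and for sums of two or more independent exponentials. The minimum delay $s_0$ is arbitrary.

**Theorem 2.** *Under (H), $\gamma>0$, and there is $\gamma'>\gamma$ such that*

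$$C(\delta)=\begin{cases}C_F, & 0\le\delta\le\gamma,\\[2pt] C_w(\delta)<C_F, & \gamma<\delta\le\gamma'.\end{cases}$$

*In particular, $C(\delta)<C_F$ for every $\delta>\gamma$.*

### C. The critical latency for other delay laws

**Theorem 3.** *For every delay law, $C(\delta)=C_F$ when $\delta\le\gamma$. If $\delta>\gamma$, then $C(\delta)<C_F$ in each of the following cases:*

- *(a) $\gamma>0$;*
- *(b) $\limsup_{\epsilon\downarrow0}\Pr(Z\le\epsilon)/\epsilon=\infty$, in which case $\gamma=0$;*
- *(c) $f$ is strictly increasing on some interval $(0,\epsilon)$;*
- *(d) $\delta>s_0$, $f$ is $C^2$ on some interval $[0,\epsilon_0]$ with $f(0)>0$, and on no interval $(0,\epsilon)$ is $f$ of the form $\alpha e^{-\lambda x}$ with $\lambda\in\mathbb R$.*

Some exclusion in (d) is necessary, since exponential delays tolerate every latency [2].

### D. The data-rate theorem

**Theorem 4.** *Theorems 1–3 hold with $a^*(\delta)$ in place of $C(\delta)$. The plant (3) is stabilizable if and only if (4) can be achieved for the same $a$ and $\delta$. In particular, under (H) and for $\delta\le\gamma'$, the plant is stabilizable if $a<C_w(\delta)$ and is not stabilizable if $a>C_w(\delta)$.*

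## IV. The estimation problem

The proofs of Theorems 1–3 use the definition of $C(\delta)$ only through its monotonicity and Lemmas 2 and 5 below. We prove those lemmas for both $C(\delta)$ and $a^*(\delta)$, which is also nonincreasing.

### A. Necessary condition

**Lemma 2.** *Let $0<a<C(\delta)$ or $0<a<a^*(\delta)$. Along a sequence $t\to\infty$, there are a random variable $V$ independent of the delays, $\delta$-policies indexed by $V$, and a random index $\nu$ with the following properties. The event $\{i\le\nu\}$ is determined by $T_1,\dots,T_{i-3}$, we have $\mathbb E\nu<\infty$, and*

$$\mathbb E T_\nu\le t+o(t),\qquad I(V;Y^\nu)\ge(a-o(1))\,t .$$

*Proof.* For a code, let $V$ be the message, $\nu=n$ and $t=T$, and apply Fano's inequality.

For estimation, let $V=X(0)$, with density $\varphi$. By (4), the event

$$\{|V-\hat X_t|\le e^{-at},\ \varphi(V)\le t\}$$

has probability tending to one. Under the product of the marginal laws of $V$ and $\hat X_t$, its probability is at most $2te^{-at}$. Data processing gives $I(V;\hat X_t)\ge(a-o(1))t$.

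Replace each $A_i$ by $\min\{A_i,t\}$. The result is a $\delta$-policy with the same receptions in $[0,t]$. Let $\nu_0=\min\{i:T_i>t\}$ and $\nu=\nu_0+2$. Then $\hat X_t$ is a function of $Y^\nu$, and

$$T_\nu\le t+S_{\nu_0}+S_{\nu_0+1}+S_{\nu_0+2}.$$

Since $T_i\ge S_1+\dots+S_i$, we have $\mathbb E\nu_0=O(t)$. For every $r>0$, Wald's identity gives $\mathbb E S_{\nu_0}\le r+\mathbb E\nu_0\,\mathbb E(S-r)^+$. Hence $\mathbb E S_{\nu_0}=o(t)$. The other two delays have mean $\bar s$. ∎

**Lemma 3.** *In this setting, let $Q_i$ be the conditional law of $Y_i$ given $Y^{i-1}$. For any densities $g_1,g_2,\dots$,*

$$I(V;Y^\nu)+\sum_i\mathbb E\big[\mathbf 1_{\{i\le\nu\}}D(Q_i\|g_i)\big]=\sum_i\mathbb E\big[\mathbf 1_{\{i\le\nu\}}D(f_{W_i}\|g_i)\big]. \tag{7}$$

*Moreover, $\sum_i\mathbb E[\mathbf 1_{\{i\le\nu\}}(W_i+\bar s)]=\mathbb E T_\nu$.*

*Proof.* Given $(V,Y^{i-1})$, the output $Y_i$ has density $f_{W_i}$. Hence, conditionally on $Y^{i-1}$, the mean of $D(f_{W_i}\|g_i)$ is $D(Q_i\|g_i)$ plus the mutual information between $V$ and $Y_i$. Summing with the chain rule gives (7), in which all terms are nonnegative. The last identity holds because $S_i$ is independent of $\{i\le\nu\}$. ∎

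The next lemma shows that a call placed before the acknowledgment must be placed at a deadline fixed in advance.

**Lemma 4.** *Fix $V$ and $T_1,\dots,T_{i-1}$. There is $s\in(-\infty,\infty]$, depending only on these values, such that*

$$W_{i+1}=(s-Z_i)^+\quad\text{if } Z_i>s-\delta,\qquad W_{i+1}\ge\delta\quad\text{otherwise.}$$

*Proof.* Let $\tau$ be the value of $A_{i+1}$ on the history with no receptions after $T_{i-1}$. If $T_i>\tau-\delta$, then the true history agrees with that one on $[0,\tau-\delta]$, so $A_{i+1}=\tau$. If $T_i\le\tau-\delta$, then the same comparison gives $A_{i+1}>t$ for every $t<T_i+\delta$. Take $s=\tau-\max\{A_i,T_{i-1}\}-s_0$. ∎

### B. Sufficient condition

A *memoryless scheme* is a set of letters, each specifying how to place a fixed number of consecutive calls, called a round. Every sequence of letters must be executable by a $\delta$-policy. The law of the outputs in a round must depend only on its letter, regardless of the past.

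**Lemma 5.** *Suppose a random letter has mutual information $J<\infty$ with the outputs of its round, and the round has mean duration $\tau<\infty$. Then $C(\delta)\ge J/\tau$ and $a^*(\delta)\ge J/\tau$.*

*Proof.* The first claim is the coding theorem for a memoryless channel with an average cost constraint [15, Ch. 7]. The cost of a letter is its mean duration.

For the second claim we use a random tree code, as in [1], [9], [14]. Fix $0<R<R'<J$ and $\epsilon\in(0,1)$. At level $n$, divide an interval containing the support of $X(0)$ into $2^{\lfloor nR/\ln2\rfloor}$ equal cells. Draw an independent letter for each cell of each level. In round $n$, the sensor uses the letter of the cell containing $X(0)$.

The score of a letter is its information density with the observed outputs. After $n$ rounds, the receiver selects the path of nested cells with the largest total score.

At most $2e^{(n-j)R}$ paths first leave the true path at level $j+1$. Their letters from that level on are independent of the outputs, so the exponential of each letter's score has conditional mean at most one. The probability that one of these paths scores at least $(n-j)R'$ in rounds $j+1,\dots,n$ is therefore at most $2e^{-(n-j)(R'-R)}$. This bound is summable over $n$ and $j\le(1-\epsilon)n$.

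By the strong law, the true path scores $(n-j)J+o(n)$ in those rounds, uniformly in $j$. Almost surely, then, the decoded path is correct through level $\lfloor(1-\epsilon)n\rfloor$ for all large $n$.

Round $n$ ends at time $n\tau(1+o(1))$. Hence (4) holds almost surely for every $a<(1-\epsilon)R/\tau$. By Fubini's theorem it does so for some fixed code. ∎

## V. The stabilization problem

### A. Necessary condition

In closed loop, the sensor's measurements on $[0,t]$ are a function of $X(0)$ and of the receptions in $[0,t-\delta]$. Its calls therefore form a $\delta$-policy indexed by $X(0)$. Put

$$\hat X_t=-\int_0^te^{-au}\,bU(u-\delta)\,du .$$

Then $X(t)=e^{at}(X(0)-\hat X_t)$, so stabilization implies (4).

### B. Sufficient condition

Suppose (4) is achieved, and put $\hat X_{-1}=0$. Let $\bar X$ vanish on $(-\infty,0]$ and move linearly from $\hat X_{k-1}$ to $\hat X_k$ on each interval $[k,k+1]$, for $k\ge0$. Define

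$$z(u)=\sum_i2^{-i}(u-T_i)^+e^{-(u-T_i)},\qquad bU(u)=-e^{a(u+\delta)}\bar X'(u)+z'(u)-az(u),$$

using right derivatives. This input is causal, and it gives

$$X(t)=e^{at}\big(X(0)-\bar X(t-\delta)\big)+z(t-\delta).$$

The first term tends to zero in probability by (4). The second tends to zero almost surely by dominated convergence.

Almost surely, the jumps of $U$ at noninteger times occur exactly at the reception times. The sensor sees these jumps $\delta$ seconds later in the derivative of the state, so it can execute its $\delta$-policy. This is acknowledgment through the control input, as in [1], [7], [9].

Together with the opening remark of Section IV, this proves Theorem 4.

## VI. Comparison with previous work

### A. Comparison with other forms of feedback

The transmitters in [3] and [4] learn when each service starts. In [4] they also learn the departure time, provided it precedes a timeout. This information arrives instantly, whereas ours is complete but late.

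Lemma 4 is the delayed counterpart of the representation $W=(X-S)^+$ used in those papers, and we owe that idea to them. Their single-letter upper bounds coincide with $C_F$ whenever the delay has unbounded support [4, Theorem 3]. Theorem 2 gives a matching converse for a class of such laws.

Anantharam and Verdú conjectured that feedback increases capacity unless the service time is memoryless; see [4]. Since $C(\delta)$ is at least the capacity without feedback, Theorem 3 also confirms this for the laws it covers.

The optimality conditions in Lemma 1 and the use of a reference output law in the converse are classical [11]–[13]. Case (d) of Theorem 3 rests on a local converse to Burke's theorem; a converse for Poisson arrivals is in [17]. Recent exact results for the exponential queue [5], and the bounds for bufferless queues in [6], concern different questions.

### B. Comparison with memoryless channels and event triggering

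Over a discrete memoryless channel, the threshold for an undisturbed plant is the Shannon capacity [7], [8], which does not depend on feedback. Over a timing channel, Theorem 4 shows that an input delay can lower the threshold, because the actuator also carries the acknowledgments.

The critical delay found for event-triggered control in [10] is a bound on the forward delay. The transition in Theorem 2 concerns the return path, with the forward channel held fixed.

## VII. Numerical examples

Take $s_0=0$ throughout. Suppose a law $P$ and a constant $c$ make $c(w+\bar s)-D(f_w\|P*f)$ nonnegative, and zero $P$-almost everywhere. Then $P$ is optimal and $c=C_F$, because $I(W';W'+Z)\le\mathbb E\,D(f_{W'}\|P*f)$ for every input $W'$.

**Two exponential stages.** Let $f(x)=xe^{-x}$, so that $\bar s=2$ and $h=h(Z)\approx1.5772$. Let $(g,c)$ solve

$$1-c=\frac{\int_0^gxe^{-x}\ln(g/x)\,dx}{\int_0^gxe^{-x}(g-x)\,dx},\qquad \frac{e^g-1-g}{g}+\frac1c=e^{h+cg}.$$

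Numerically, $g\approx2.12$ and $c\approx0.20$. Put $p=e^{-h+(1-c)g}/g\approx0.53$, and

$$q(x)=pxe^{-x}\quad(0<x\le g),\qquad q(x)=e^{-h-cx}\quad(x\ge g).$$

The second equation says that $q$ integrates to one. We have $q=P*f$ for $P=(1+d/dx)^2q$. This law has an atom $p$ at zero, an atom $q(g)(1-c-1/g)>0$ at $g$, and density $(1-c)^2q$ beyond $g$.

Let $\psi=\ln q+h+cx$, so that $K(w)=\int f(x-w)\psi(x)\,dx$. The function $\psi$ vanishes on $[g,\infty)$. On $(0,g)$ it is concave and changes sign once, from negative to positive. The first equation says that $K(0)=0$. Since $f(x-w)/f(x)$ is nondecreasing in $x$, it follows that $K\ge0$, with equality on $\{0\}\cup[g,\infty)$.

Hence $C_F=c$ and $\gamma=g\approx1.06\,\bar s$. The acknowledgment can take slightly longer than the mean forward delay at no cost, and every longer latency lowers the capacity.

**Uniform delay.** Let $Z$ be uniform on $[0,1]$, and put $c=2\ln\frac{1+\sqrt5}2$. The law $P(\{k\})=(1-e^{-c})e^{-ck}$, $k=0,1,\dots$, gives $K\equiv0$. By Theorem 3(a), the critical latency is exactly $1$.

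**Gamma delays.** The critical latency is zero for shape less than one, by Theorem 3(b). It is infinite for shape one, by [2]. It is positive and finite for shape greater than one, by Theorem 2.

## VIII. Conclusion and outlook

Under Condition (H), instantaneous acknowledgments are not needed to attain $C_F$. The optimal input avoids short positive waiting times, and the width of that gap is exactly the latency the loop can tolerate. The capacity has a single-letter formula on a range of larger latencies as well.

We have not determined $C(\delta)$ when (6) fails, and it does fail for all large $\delta$. To see this, fix $\lambda>0$, choose $\epsilon\in(0,1)$ with $-\ln(1-\epsilon)\le\lambda\bar s$, and put $g=(1-\epsilon)f+\epsilon e_{\lambda/2}$. By (1), $D(f_w\|g)\le\lambda(w+\bar s)$ for $w=0$ and for all large $w$. Hence $C_w(\delta)\to0$, whereas $C(\delta)\ge1/(e\bar s)$ by [2].

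Theorem 3 leaves open some laws with $\gamma=0$, including those that are exponential only on an initial interval. It also leaves open the range $\delta\le s_0$ in case (d) when $\gamma=0$. Random latencies and plants with disturbances are natural next steps.

## Appendix

### A. Roadmap of the proofs

Theorem 1 follows by averaging $K_\delta$ over the deadline in Lemma 4. For Theorem 2, we show that $K'(0)>0$ and that this makes (6) persist beyond $\gamma$. For Theorem 3, we show that a scheme without loss would have to produce three independent optimal outputs from calls scheduled without feedback.

### B. Proof of Lemma 1

We have

$$I(W;W+Z)\le1+\ln(\mathbb E W+\bar s)-h(Z). \tag{8}$$

Thus $c<\infty$. Any nonconstant input shows that $c>0$. By (8), $\mathbb E W$ is bounded along a maximizing sequence. Hence the infimum of $c(\mathbb E W+\bar s)-I(W;W+Z)$ over admissible inputs is zero. Up to an additive constant, this expression equals the divergence from $e_c$ of the law of $W+Z$. That divergence is infinite if $\mathbb E W=\infty$.

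The laws $P'*f$, with $P'$ on $\mathcal W_\delta$, form a convex set. It is closed in total variation, because tightness of the outputs implies tightness of the inputs and $\mathcal W_\delta$ is closed.

We use Csiszár's theorem [11, Theorems 2.1 and 2.2]. If $D(\cdot\|e_c)$ is finite somewhere on such a set, then it has a unique minimizer $q_\delta$ there, and every member $Q'$ satisfies

$$D(Q'\|e_c)\ge D(Q'\|q_\delta)+D(q_\delta\|e_c).$$

This gives (5). Laplace transforms show that $q_\delta$ determines $P_\delta$. This law is not a point mass, since its mutual information is positive.

Taking $W'$ constant in (5) gives $K_\delta\ge0$ on $\mathcal W_\delta$. Also $\int K_\delta\,dP_\delta=0$, which proves the second statement.

Finally, $K_\delta(0)\ge0$ implies $D(f\|q_\delta)<\infty$. So $q_\delta$ gives positive mass to every interval $(0,\epsilon)$, which proves the third statement. ∎

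### C. Proof of Theorem 1

Put $c=C_w(\delta)$.

*Lower bound.* Use rounds of one call, with letters $w\in\mathcal W_\delta$. If $w=0$, place the call together with the previous call, or at time zero if it is the first. If $w>0$, place it $w$ seconds after the previous reception. This is a memoryless scheme, and Lemma 5 gives $C(\delta)\ge c$.

*Sufficiency of (6).* By Lemmas 1 and 4, for $i\ge2$,

$$\mathbb E\big[K_\delta(W_i)\mid V,T_1,\dots,T_{i-2}\big]\ge\Phi_\delta(s)\ge0 .$$

Here $s$ is the deadline from Lemma 4, and $\Phi_\delta(s)=0$ if $s\le0$ or $s=\infty$. The event $\{i\le\nu\}$ is determined by the conditioning variables.

Apply (7) with $g_1=e_c$ and $g_i=q_\delta$ for $i\ge2$. Using (1),

$$I(V;Y^\nu)\le b_c+c\,\mathbb E T_\nu-\sum_{i\ge2}\mathbb E\big[\mathbf 1_{\{i\le\nu\}}K_\delta(W_i)\big]\le b_c+c\,\mathbb E T_\nu .$$

Lemma 2 gives $C(\delta)\le c$. When $\delta=0$ we have $K\ge0$ everywhere, and the same argument gives $C(0)=C_F$.

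*Necessity of (6).* Suppose $\Phi_\delta(s)<0$ for some $s>0$. Choose $w_*\ge\delta$ with $K_\delta(w_*)=0$. Use rounds of two calls. The ordinary letters are pairs in $\mathcal W_\delta^2$, executed as above.

Add one special letter. Its first call has waiting time $w_*$, so it enters service as soon as it is placed, at a time $A$ known to the sensor. If that call has not been acknowledged by time $A+s_0+s$, the second call is placed then. Otherwise the second call has waiting time $w_*$.

Let $R_*$ be the output law of the special letter, and let $\tau_*$ be its mean duration. Since $K_\delta(0)=K_\delta(w_*)=0$, the chain rule gives

$$D(R_*\|q_\delta^{\otimes2})=c\,\tau_*-\Phi_\delta(s)>c\,\tau_* .$$

Use the special letter with probability $\epsilon$, and otherwise draw a letter from $P_\delta^{\otimes2}$. The output law is $Q_\epsilon=(1-\epsilon)q_\delta^{\otimes2}+\epsilon R_*$. The ordinary letters have average divergence from $Q_\epsilon$ at least equal to their own mutual information, which is $c$ times their mean duration. So the information $J_\epsilon$ and mean duration $\tau_\epsilon$ satisfy

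$$J_\epsilon-c\,\tau_\epsilon\ge\epsilon\,\big[D(R_*\|Q_\epsilon)-c\,\tau_*\big].$$

By lower semicontinuity of divergence, the bracket is positive for small $\epsilon$. This remains true if $\Phi_\delta(s)=-\infty$. Lemma 5 now gives $C(\delta)>c$. ∎

### D. Proof of Theorem 2

Put $c=C_F$. Under (H), $f$ is bounded and absolutely continuous on $\mathbb R$, and $e^{My}f(y)$ is nondecreasing. Moreover,

$$\int_0^\infty\big(f(y)+|f'(y)|\big)\big(1+y+|\ln f(y)|\big)\,dy<\infty. \tag{9}$$

Near zero, (9) follows by substituting $u=f(y)$. In the tail, it follows from $|f'|\le Mf$, which also gives $|\ln f(y)|=O(y)$.

**Step 1: the gap is positive.** The density $q$ is bounded and continuous. It is positive on $(0,\infty)$ and nondecreasing on $[0,\epsilon_0]$. For each $r>0$, the mass of $P$ in $[0,r/2]$ gives a bound $|\ln q(x)|\le B_r(1+x)$ for $x\ge r$. Therefore

$$K(w)=c(w+\bar s)+h(Z)+\int f(y)\ln q(w+y)\,dy$$

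is $C^1$ on $(0,\infty)$, with

$$K'(w)=c-\int_0^\infty f'(y)\ln q(w+y)\,dy. \tag{10}$$

Let $w\downarrow0$. Use monotone convergence for $y\le\epsilon_0/2$ and dominated convergence elsewhere. Then $K'(w)$ tends to a limit $K'(0)\in(-\infty,\infty]$, given by (10) at $w=0$.

Suppose $K'(0)\le0$. Then $\int|f'||\ln q|<\infty$, and the integral in (10) converges absolutely with a bound $O(1+w)$ for all $w\ge0$. By Fubini's theorem,

$$\int K'\,dP=c-\int_0^\infty q'\ln q\,dx=c-\big[q\ln q-q\big]_0^\infty=c>0 .$$

However, $P$-almost every $w>0$ minimizes $K$, so $K'(w)=0$ there. This gives $\int K'\,dP\le0$, a contradiction.

Hence $K'(0)>0$. The nonnegative function $K$ is then strictly increasing, and so positive, on some interval $(0,\epsilon)$. Thus $\gamma>0$. Since zero lies in the support of $P$, we also have $p:=P(\{0\})>0$.

**Step 2: convergence as $\delta\downarrow\gamma$.** Adding $\delta-\gamma$ to each positive waiting time in $P$ gives a law on $\mathcal W_\delta$. By lower semicontinuity of mutual information, $C_w(\delta)\to c$.

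The means of $P_\delta$ remain bounded by (8). Inequality (5), for the unconstrained problem, then gives $D(q_\delta\|q)\to0$. Consequently $P_\delta\to P$ weakly, and $q_\delta\to q$ locally uniformly. None of these input laws gives mass to $(0,\gamma)$, so $P_\delta(\{0\})\to p$.

For $\delta$ close to $\gamma$, we therefore have $(p/2)f\le q_\delta\le\max f$. Also $f(w+y)\ge e^{-Mw}f(y)$. It follows that

$$|\ln q_\delta(w+y)|\le B+|\ln f(y)|\qquad(0\le w\le\gamma+1),$$

with $B$ independent of $\delta$. The same bound holds for $q$. By (9), formula (10) applies to $K_\delta$, with $C_w(\delta)$ and $q_\delta$ in place of $c$ and $q$. Dominated convergence gives $K_\delta\to K$ in $C^1[0,\gamma+1]$.

**Step 3: verification of (6).** We have $K_\delta(0)=0$, $K'(0)>0$ and $K\ge0$. So there are fixed $\kappa,\epsilon>0$ such that, as $\delta\downarrow\gamma$,

$$K_\delta(w)\ge\kappa w\quad\text{on }[0,\epsilon],\qquad K_\delta\ge-o(1)\quad\text{on }[0,\gamma+1].$$

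Hence there is $\gamma'>\gamma$ such that, for $\gamma<\delta\le\gamma'$,

$$\int_0^ue^{Mw}K_\delta(w)\,dw\ge0\qquad\text{for all } 0\le u\le\delta. \tag{11}$$

For every $s$, the function $w\mapsto e^{-Mw}f(s-w)$ is nonnegative and nonincreasing. By the second mean value theorem, (11) implies (6). Theorem 1 gives $C(\delta)=C_w(\delta)$ for $\gamma<\delta\le\gamma'$.

For $\delta>\gamma$, the unique unconstrained optimizer $P$ is not supported on $\mathcal W_\delta$. Since the supremum in (2) is attained, $C_w(\delta)<C_F$. For $\delta\le\gamma$, we have $C_F=C_w(\delta)\le C(\delta)\le C(0)=C_F$. Monotonicity gives the last claim. ∎

### E. Proof of Theorem 3

The claim for $\delta\le\gamma$ follows as in the preceding paragraph. For the converse, put $c=C_F$, $F(z)=P([0,z])$ and $p=F(0)$.

We use Titchmarsh's convolution theorem [16] in the following form. Let $g\ge0$ be integrable on $(0,r)$, with positive integral over every interval $(0,\epsilon)$. If a finite signed measure $\mu$ on $[0,r)$ satisfies $\mu*g=0$ almost everywhere on $(0,r)$, then $\mu=0$. This applies to $g=f$ and to $g=q$.

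**Lemma 6.** *Suppose $\delta>0$ and $C(\delta)=c$. There is a random vector $0\le B_1\le B_2\le B_3\le\infty$ with $B_1\sim P$ such that, for almost every $x>0$,*

$$\mathbb E[f(x-B_1);\,B_2\le u]=q(x)F(u-x)\qquad(x\le u<\delta), \tag{12}$$

$$\mathbb E[f(x-B_1);\,B_2\le u,\,B_3\le v]=q(x)\Pr(B_1\le u-x,\,B_2\le v-x)\qquad(x\le u\le v<\delta-s_0). \tag{13}$$

*Proof.* Apply Lemma 2 with $3c/4<a<c$. Identity (7) with $g_i=e_{c/2}$ gives $\mathbb E\nu\ge\kappa t$ for large $t$, where $\kappa>0$ does not depend on $a$. With $g_i=q$, it gives

$$\sum_i\mathbb E\big[\mathbf 1_{\{i\le\nu\}}D(Q_i\|q)\big]\le(c-a+o(1))\,t .$$

Sum over windows of three consecutive outputs. The event $\{i+3\le\nu\}$ is determined by $Y^i$. So there are an index $i$ and a value of $Y^i$ for which the conditional law of $(Y_{i+1},Y_{i+2},Y_{i+3})$ has divergence $O(c-a)$ from $q^{\otimes3}$. Condition on this history.

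Let $\tau_j$ be the time at which call $i+j$ would be placed if no reception followed $T_i$. These times are independent of the future delays. The actual queue and the queue fed by $\tau_1,\tau_2,\tau_3$ have the same $T_{i+1}$. They also have the same calls before time $T_{i+1}+\delta$, and $T_{i+1}\ge T_i+s_0$.

Renumber the outputs from one. The two queues then agree on:

- the first output, always;
- the first two outputs, if $Y_1+Y_2<\delta$ in either queue;
- all three outputs, if $Y_1+Y_2+Y_3<\delta-s_0$ in either queue.

Indeed, in the last two cases each relevant service starts before $T_{i+1}+\delta$.

The outputs of the second queue are the inter-reception times of a queue with service times $Z_j$ and calls at

$$B_j=\max_{l\le j}\big(\tau_l-T_i-(l-1)s_0\big)^+ .$$

Let $a\uparrow c$, and take a weak limit point of $(B_1,B_2,B_3)$ in $[0,\infty]^3$. Reception times depend continuously on the calls, so Pinsker's inequality gives the following. In the limiting queue, $Y_1$ has density $q$, and hence $B_1\sim P$. The pair $(Y_1,Y_2)$ has density $q^{\otimes2}$ on $\{y_1+y_2<\delta\}$. The triple has density $q^{\otimes3}$ on $\{y_1+y_2+y_3<\delta-s_0\}$.

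The statement about the pair reads

$$\mathbb E\big[f(x-B_1)\,f(y-(B_2-x)^+)\big]=q(x)q(y).$$

Titchmarsh's theorem in $y$ gives (12). Applying it again in $x$ shows that (12) determines $\Pr(B_1\le u,B_2\le v)$ for $u<v<\delta$. Right-continuity extends this to $u=v$. The same uniqueness holds with any smaller window in place of $\delta$.

Given $Y_1=x$, the calls $((B_2-x)^+,(B_3-x)^+)$ produce the density $q^{\otimes2}$ on the window $\delta-s_0-x$. By uniqueness, their distribution function on that window is the same as that of $(B_1,B_2)$. This is (13). ∎

Suppose now that $\delta>\gamma$ and $C(\delta)=c$. In the queue of Lemma 6, $Y_1=B_1+Z_1$ and $W_2=(B_2-Y_1)^+$. Equation (12) says that $(Y_1,W_2)$ has law $q\otimes P$ on $\{y+w<\delta\}$.

**There is an atom at zero.** Since zero lies in the support of $P$, we have $\Pr(B_2<2\epsilon)>0$ for every $\epsilon>0$. Choose $\epsilon$ with $\Pr(2\epsilon<Z<\delta-2\epsilon)>0$. By independence, $\Pr(W_2=0,\,Y_1<\delta)>0$. Hence $p>0$.

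**Case (a).** Choose $0<z_1<z_2<\gamma/2$ with $\Pr(z_1<Z<z_2)>0$. Choose $\epsilon<\min\{z_1/2,\ \gamma/4,\ (\delta-\gamma)/2\}$. With positive probability, $Y_1<\epsilon$ and $\gamma\le W_2<\gamma+\epsilon$. Therefore the event

$$\{B_1<\epsilon,\ \gamma\le B_2<\gamma+2\epsilon\}$$

has positive probability. Intersect it with the independent event $\{z_1<Z_1<z_2\}$. On the intersection, $0<W_2<\gamma$ and $Y_1+W_2<\delta$. This contradicts $P((0,\gamma))=0$.

**Case (b).** Take $W'=W+\epsilon$ in (5), with $W\sim P$. This gives

$$-\ln\int_\epsilon^\infty q\ \le\ D\big(q(\cdot-\epsilon)\,\|\,q\big)\ \le\ c\epsilon .$$

Hence $p\Pr(Z\le\epsilon)\le c\epsilon$. Under (b) this forces $p=0$, and therefore $\gamma=0$. It also contradicts the existence of the atom.

In the remaining cases we may assume $\gamma=0$. Integrate (12) and (13) over $x\in(0,\epsilon)$, divide by $\Pr(Z<\epsilon)$, and let $\epsilon\downarrow0$. The event $\{B_1>0\}$ contributes at most $P((0,\epsilon))$, which tends to zero. Using right-continuity, we obtain on the respective windows

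$$\begin{aligned}\Pr(B_1=0,\,B_2\le u)&=pF(u),\\ \Pr(B_1=0,\,B_2\le u,\,B_3\le v)&=p\Pr(B_1\le u,\,B_2\le v).\end{aligned} \tag{14}$$

Set $u=x$ in (12) and subtract the contribution of $\{B_1=0\}$. For almost every $x<\delta$,

$$\mathbb E[f(x-B_1);\,B_1>0,\,B_2\le x]=p\int_{(0,x]}\big(f(x-w)-f(x)\big)\,P(dw). \tag{15}$$

**Case (c).** For small $x$, the right side of (15) is negative and the left side is nonnegative. This is a contradiction.

**Case (d).** Choose $0<\eta<\delta-s_0$ such that $f$ is positive and $C^2$ on $[0,\eta]$. Then $q$ is bounded on this interval. Define

$$R(z)=\Pr(B_1>0,\,B_2\le z).$$

Since $f$ is Lipschitz and bounded below on $[0,\eta]$, (15) gives $R(z)=O\big(z\,P((0,z])\big)$ for almost every $z$. By monotonicity, $R(z)=o(z)$ as $z\downarrow0$.

Fix $u\in(0,\eta)$, and define a signed measure on $[0,u]$ by

$$\mu(dw)=\Pr(B_1\in dw,\,B_3\le u)-p\Pr(B_1\in dw,\,B_2\le u).$$

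Equations (12)–(14) give, for almost every $x<u$,

$$(\mu*f)(x)=H(x),\qquad\text{where } H(x):=q(x)R(u-x). \tag{16}$$

By (13), $H(x)$ also equals $\mathbb E[f(x-B_1);\,B_2>x,\,B_3\le u]$. Keeping only the event $\{B_1=0\}$ and using (14), we get

$$H(x)\ge p\,f(x)\Pr(B_1>x,\,B_2\le u).$$

Since $|\mu|((x,u])\le2\Pr(B_1>x,\,B_2\le u)$, it follows that

$$H(x)=o(u-x),\qquad|\mu|((x,u])=o(u-x), \tag{17}$$

as $x\uparrow u$ outside a null set.

Let $k$ solve the Volterra equation $f(0)k+k*f'=-f'/f(0)$. Then $k\in C^1[0,\eta]$, and integration gives

$$\frac{f}{f(0)}+k*f=1\quad\text{on }[0,\eta]. \tag{18}$$

Convolving (18) with $\mu$ and using (16), we obtain for almost every $x<u$

$$\mu([0,x])=\frac{H(x)}{f(0)}+(k*H)(x).$$

The function $k*H$ is absolutely continuous, with derivative $k(0)H+k'*H$. As $x\uparrow u$, this derivative tends to $(k'*H)(u)$. By (17), that limit must be zero. In other words,

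$$\int_0^uk'(z)R(z)\,q(u-z)\,dz=0 .$$

This holds for every $u\in(0,\eta)$. Titchmarsh's theorem gives $k'R=0$ almost everywhere on $(0,\eta)$.

If $R>0$ on $(0,\eta)$, then $k$ is constant. By (18), $f$ is of the form $\alpha e^{-\lambda x}$ on that interval, which (d) excludes.

Otherwise $R$ vanishes on an initial interval. There, (12) and (14) give

$$pF(u)f(x)=q(x)F(u-x).$$

Taking $u=x$ yields $q=fF$, and then $pF(x+y)=F(x)F(y)$. By monotonicity and right-continuity, $F(z)=pe^{\beta z}$ near zero. We have $\beta>0$ because $\gamma=0$. The identity $q=P*f$ becomes

$$(1-e^{-\beta x})f(x)=\beta\int_0^xe^{-\beta y}f(y)\,dy .$$

Differentiating shows that $f$ is constant near zero, which (d) also excludes. ∎
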